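\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\CT}{\operatorname{CT}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}

\title[A shadow bound for the secrecy gain]{A shadow bound for the secrecy gain, and the first dimensions in which the kissing number misses the best unimodular lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a lower bound for the theta series of a unimodular lattice which holds in every dimension and at every noise level, and we characterize the case of equality. We then determine the largest secrecy gain of a unimodular lattice in every dimension $n\leq 47$ except $33$, $34$, $35$, $37$ and $45$. Among the dimensions so settled, the rule ``take the largest minimal norm, and then the smallest kissing number'' fails to find a best lattice exactly when $n=26$, $28$ or $29$. Finally, we prove the conjecture of Belfiore and Sol\'e for all lattices obtained by Construction A from binary self-dual codes.
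\end{abstract}

\maketitle

\section{Introduction}

For a unimodular lattice $\Lambda$ of dimension $n$, with theta series $\Theta_\Lambda(\tau)=\sum_{x\in\Lambda}e^{\pi i\tau(x,x)}$, the secrecy function and the secrecy gain are
\[
\Xi_\Lambda(y)=\frac{\Theta_{\Z^n}(iy)}{\Theta_\Lambda(iy)},\qquad \chi_\Lambda=\sup_{y>0}\Xi_\Lambda(y).
\]
They were proposed by Belfiore and Oggier \cite{BO} as design criteria for the Gaussian wiretap channel, where $y$ is determined by the noise level of the eavesdropper. According to a conjecture of Belfiore and Sol\'e \cite{BS}, one always has $\chi_\Lambda=\Xi_\Lambda(1)$. The gains of the known extremal even lattices are given by \cite{BS,EH1,OSB}, and Lin and Oggier \cite{LO} found the best unimodular lattices in dimensions $n\leq 23$, where all the lattices can be listed.

In those dimensions a smaller kissing number goes with a larger gain. Ernvall-Hyt\"onen \cite{EH2} raised the question whether the kissing number leads to the best gain in general. She showed that it orders correctly certain families of lattices whose theta series have one free parameter, and she exhibited two $40$-dimensional lattices which it cannot tell apart although their gains differ.

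To make the question precise, let us call a unimodular lattice \emph{preferred} if it has the largest minimal norm in its dimension and, subject to this, the smallest kissing number. Let us call it \emph{uniformly best} if, at every $y>0$, its secrecy function is at least that of every unimodular lattice of the same dimension, odd or even.

We first bound $1/\Xi_\Lambda(y)$ from below, for all $\Lambda$ and all $y$, by an explicit function of $n$ and $y$ (Theorem \ref{bound}). The bound is attained exactly by the extremal lattices with a sufficiently long shadow. Whenever such lattices exist, they are both the preferred and the uniformly best ones. In dimensions $25\leq n\leq31$ the bound is not attained, and there we find the optimum for each $y$ by a different argument (Theorem \ref{middle}). Together, these results give the best secrecy gain for all $n\leq47$ other than $33,34,35,37,45$. In these dimensions the answer to the question is as follows. If $n\neq26,28,29$, the preferred lattices are uniformly best. If $n=26$, $28$ or $29$, the preferred lattices have minimal norm $3$, every lattice with the best gain has minimal norm $2$, and no lattice is uniformly best. None of this assumes the conjecture of Belfiore and Sol\'e. For the existence and non-existence of particular lattices we rely on Elkies \cite{El} and on the computed tables of Harada \cite{Ha} and King \cite{Ki}.

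In the last section we turn to Construction A lattices of binary self-dual codes. For this class we prove the conjecture in every dimension, together with an analogue of Theorem \ref{bound}. For earlier verifications on particular codes, see \cite{BLY,LO}.

Reading the low coefficients of a theta series from the lattice and the high ones from its shadow is the method of Conway and Sloane \cite{CS2} and of Rains and Sloane \cite{RS}, who used it to bound the minimal norm. Kominers \cite{Ko1} and Shi, Dai and Sol\'e \cite{SDS} used shadows to prove the opposite kind of inequality, $\Xi_\Lambda\geq1$, for $n\leq32$ and for extremal lattices respectively. The latter paper also splits the series into a truncation and a remainder. What we need in addition is the sign of the whole remainder for an arbitrary lattice, and this comes from the Fej\'er kernel. Kominers \cite{Ko2} proved $\Xi_\Lambda\geq 1$ for lattices from binary self-dual codes, which also follows from our last theorem.

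\section{Preliminaries}

The facts in this section can be found in \cite{CS,CS2}. The norm of a vector $x$ is $(x,x)$, and a root is a vector of norm $2$. With $q=e^{\pi i\tau}$, put
\[
\vartheta_2=2q^{1/4}\prod_{j\geq1}(1-q^{2j})(1+q^{2j})^2,\qquad
\vartheta_{3},\vartheta_4=\prod_{j\geq1}(1-q^{2j})(1\pm q^{2j-1})^2,
\]
and $\lambda=\vartheta_2^4/\vartheta_3^4$. We have $\vartheta_3^4=\vartheta_2^4+\vartheta_4^4$ and $q\,d\lambda/dq=\lambda\vartheta_4^4$, as well as
\begin{equation}\label{dupl}
\begin{aligned}
\vartheta_3(\tau)^2&=\vartheta_3(2\tau)^2+\vartheta_2(2\tau)^2,&\vartheta_2(\tau)^2&=2\vartheta_2(2\tau)\vartheta_3(2\tau),\\
\vartheta_4(\tau)^2&=\vartheta_3(2\tau)^2-\vartheta_2(2\tau)^2,&\vartheta_4(2\tau)^2&=\vartheta_3(\tau)\vartheta_4(\tau).
\end{aligned}
\end{equation}
We will use the functions
\[
\rho=\frac{\vartheta_2^4}{\vartheta_4^4}=16q\prod_{j\geq1}\left(\frac{1+q^{2j}}{1-q^{2j-1}}\right)^8
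\]
and
\[
t=\frac{\lambda(1-\lambda)}{16}=\frac{\rho}{16(1+\rho)^2}=q\prod_{j\geq1}(1+q^{2j-1})^{-24}.
\]
The function $t(iy)$ is invariant under $y\mapsto1/y$, and it decreases from $1/64$ to $0$ as $y$ goes from $1$ to $\infty$.

For every unimodular lattice $\Lambda$ of dimension $n$ there is a polynomial $P_\Lambda(t)=\sum_{r\leq n/8}a_rt^r$, with $a_0=1$, such that
\[
\Theta_\Lambda=\vartheta_3^n\,P_\Lambda(t).
\]
Thus $1/\Xi_\Lambda(y)=P_\Lambda(t(iy))$, and $1/\chi_\Lambda$ is the minimum of $P_\Lambda$ on $[0,1/64]$. Clearly $P_{\Lambda\oplus\Z}=P_\Lambda$.

The \emph{shadow} $S(\Lambda)$ consists of the vectors $u$ with $2(u,x)\equiv(x,x)\pmod 2$ for all $x\in\Lambda$. The sum and the difference of two shadow vectors lie in $\Lambda$. If $\Lambda$ is even, then $S(\Lambda)=\Lambda$. Otherwise the shadow is the union of two cosets of the even sublattice $\Lambda_0$. In both cases
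\begin{equation}\label{shadow}
\Theta_{S(\Lambda)}(\tau)=\sum_r\frac{(-1)^ra_r}{16^r}\,\vartheta_2(\tau)^{n-8r}\vartheta_4(2\tau)^{8r}.
\end{equation}
Hence the norms in the shadow lie in $n/4+2\Z$, and the least of them is
\begin{equation}\label{degree}
\min S(\Lambda)=n/4-2\deg P_\Lambda .
\end{equation}
(This is $0$ for an even lattice.) Moreover, for $\mu=\lfloor n/8\rfloor$,
\begin{equation}\label{top}
a_\mu=(-1)^\mu2^{12\mu-n}\,\#\{u\in S(\Lambda):(u,u)=n/4-2\mu\}.
\end{equation}

We write $\CT$ for the constant term of a Laurent series. If $U=cv+\cdots$ is a power series in $v$ with $c\neq0$, and $f=\sum f_jU^j$, then the invariance of residues gives
\begin{equation}\label{res}
f_j=\CT_v\left(fU^{-j-1}\,v\frac{dU}{dv}\right).
\end{equation}
A power series $f$ in $q$ can be expanded in powers of $t$, and we denote by $f_{<d}$ the sum of the terms of degree less than $d$ in this expansion. For instance,
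\begin{equation}\label{cubic}
(\vartheta_3^{-n})_{<4}=1-2nt+2n(n-23)t^2-\tfrac43n(n^2-69n+1208)t^3.
\end{equation}

\section{Bounding the secrecy function with the shadow}

From now on, let
\[
e=2\left\lfloor\frac n{24}\right\rfloor+2,\qquad T_n=(\vartheta_3^{-n})_{<e}.
\]
Notice that $n<12e$.

\begin{theorem}\label{bound}
Every unimodular lattice $\Lambda$ of dimension $n$ satisfies
\[
\Xi_\Lambda(y)^{-1}\geq T_n(t(iy))\geq T_n(1/64)\qquad\text{for all }y>0.
\]
The first inequality is an equality for all $y$ if
\begin{equation}\label{star}
\min\Lambda\geq e\quad\text{and}\quad\min S(\Lambda)\geq n/4-2e+2,
\end{equation}
and otherwise it is strict for all $y$.

If some lattice of dimension $n$ satisfies \eqref{star}, then in this dimension the following are equivalent: satisfying \eqref{star}, being preferred, being uniformly best, and having the largest secrecy gain. That gain is $1/T_n(1/64)$.
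\end{theorem}

Odd lattices for which both conditions in \eqref{star} are equalities are $s$-extremal in the sense of Gaborit \cite{Ga}. Condition \eqref{star} is satisfied by the lattices of Elkies \cite{El}, which exist for $n=8,12$ and $14\leq n\leq23$, and by the Leech lattice. Lattices with minimal norm $4$ and $\min S(\Lambda)=n/4-6$ exist for $n=32$, $36$, $38,\dots,44$, $46$ and $47$ \cite[Table 2]{Ha}. Evaluating \eqref{cubic} at $t=1/64$, we obtain the following.

\begin{corollary}\label{table}
In each of the dimensions below, the preferred lattices are uniformly best, and the largest secrecy gain of a unimodular lattice is as shown.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|cccccc}
n&24&32&36&38&39&40\\
\chi&\frac{256}{63}&\frac{256}{35}&\frac{4096}{409}&\frac{16384}{1393}&\frac{32768}{2569}&\frac{512}{37}\\ \hline
n&41&42&43&44&46&47\\
\chi&\frac{16384}{1091}&\frac{16384}{1005}&\frac{32768}{1851}&\frac{4096}{213}&\frac{16384}{721}&\frac{32768}{1325}
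\end{array}
\]
\end{corollary}

In particular, in dimensions $32$ and $40$ the extremal even lattices are beaten by odd ones at every $y$. The two $40$-dimensional lattices compared in \cite{EH2} have gains $4096/297$ and $4096/301$, while the optimum is $4096/296$.

We need two lemmas. The first controls the terms of $P_\Lambda$ of degree less than $e$, and the second controls the rest.

\begin{lemma}\label{head}
Let $d\geq1$, and let $f$ be a power series in $q$ such that $ft^{-d}$ has nonnegative coefficients. Then $f_{<d}(t_0)\geq0$ for $0<t_0\leq1/64$, and the inequality is strict unless $f=O(q^d)$. The same is true if $q$ is replaced by any parameter $s$ such that $\rho=\sum_{j\geq1}\rho_js^j$ with all $\rho_j>0$.
\end{lemma}

\begin{proof}
The product formula for $\rho$ shows that $q$ is such a parameter. Put $D=s\,d/ds$. By \eqref{res}, the coefficient of $t^r$ in $f$ is $\CT(ft^{-r-1}Dt)$, and this is zero for $r<0$. Multiplying by $t_0^r$ and summing over all integers $r<d$, we get
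\[
f_{<d}(t_0)=t_0^{d-1}\CT\left(ft^{-d}K\right),\qquad K=\frac{Dt}{1-t/t_0}.
\]
It is enough to show that the coefficient of $s^j$ in $K$ is positive for each $j\geq1$. From $t=\rho/(16(1+\rho)^2)$ we find
\[
\frac{t}{1-64t}=\frac{\rho}{16(1-\rho)^2},\qquad\frac{Dt}{1-64t}=\frac{D\rho}{16(1-\rho^2)}.
\]
With $\gamma=1/t_0-64\geq0$, this gives
\[
K=\frac{D\rho}{16(1-\rho^2)}\sum_{j\geq0}\left(\frac{\gamma\rho}{16(1-\rho)^2}\right)^j,
\]
which has the required property.
\end{proof}

\begin{lemma}\label{tail}
If $\deg P_\Lambda\geq e$, then $\sum_{r\geq e}a_rt_0^{r-e}>0$ for $0\leq t_0\leq1/64$.
\end{lemma}

\begin{proof}
If $n<24$, then $e=\deg P_\Lambda=\lfloor n/8\rfloor=2$, and the claim follows from \eqref{top}. Let $n\geq24$, so that $e\geq4$. Put
\[
v=\lambda(2\tau),\qquad U=\frac v{(1-v)^2},\qquad Q=q^2.
\]
By \eqref{dupl},
\[
\vartheta_2(\tau)^8=16\,U\,\vartheta_4(2\tau)^8=\frac{16v}{1-v}\,\vartheta_4(4\tau)^8 .
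\]
Therefore \eqref{shadow} can be written as
\begin{equation}\label{B}
P_\Lambda\left(\frac{-1}{256U}\right)=(1-v)^{n/8}B,\qquad B=\frac{\Theta_{S(\Lambda)}(\tau)}{(16v)^{n/8}\,\vartheta_4(4\tau)^{n}}.
\end{equation}

Let us check that $B$ has nonnegative coefficients as a Laurent series in $v$. We have $v\,dQ/dv=Q\,\vartheta_4(2\tau)^{-4}$, and $\vartheta_4(2\tau)^{-4}=1+8Q+\cdots$ has nonnegative coefficients in $Q$. Write $Q=\sum_{j\geq1}\kappa_jv^j$, where $\kappa_1=1/16$. For $j\geq 2$ the differential equation expresses $(j-1)\kappa_j$ as a polynomial in $\kappa_1,\dots,\kappa_{j-1}$ with nonnegative coefficients, so all $\kappa_j\geq0$. The same equation now shows that $\log(16Q/v)$ has nonnegative coefficients in $v$. Hence, for every real $\alpha\geq0$, the power $Q^\alpha$ is $(v/16)^\alpha$ times a power series with nonnegative coefficients and constant term $1$. Since $\Theta_{S(\Lambda)}(\tau)\vartheta_4(4\tau)^{-n}$ is a combination of such powers with nonnegative coefficients, our claim about $B$ follows. By \eqref{B}, the leading term of $B$ has degree $-\deg P_\Lambda\leq-e$.

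Applying \eqref{res} to \eqref{B}, we get
\[
a_r=(-256)^r\CT_v\left((1-v)^{n/8}B\,U^r\,\frac{1+v}{1-v}\right).
\]
Since $0\leq256t_0\leq4$, we may write $256t_0=2-2\cos\varphi$ with $\varphi$ real. Then
\[
1+256t_0U=\frac{1-2v\cos\varphi+v^2}{(1-v)^2}.
\]
Summing the geometric series, and recalling that $e$ is even, we obtain
\[
\sum_{r\geq e}a_rt_0^{r-e}=256^e\CT_v\left(v^eB\cdot\frac{\Phi(v)}{(1-v)^{2e-2-n/8}}\right),
\]
where
\[
\Phi(v)=\frac{1+v}{(1-v)(1-2v\cos\varphi+v^2)}=\sum_{j\geq0}\left(\frac{\sin((j+1)\varphi/2)}{\sin(\varphi/2)}\right)^2v^j
\]
is the generating function of the Fej\'er kernels. (For $\varphi=0$ the coefficients are $(j+1)^2$.) As $n<12e\leq16e-16$, the exponent $2e-2-n/8$ is positive. Thus every coefficient of the power series $\Phi(v)(1-v)^{-(2e-2-n/8)}$ is positive. The series $v^eB$ has nonnegative coefficients and a nonzero term of degree at most $0$, so the constant term of the product is positive.
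\end{proof}

\begin{proof}[Proof of Theorem \ref{bound}]
For $0\leq m\leq12e$, the series
\begin{equation}\label{product}
\vartheta_3^{-m}t^{-e}=q^{-e}\prod_{j\geq1}(1-q^{2j})^{-m}(1+q^{2j-1})^{24e-2m}
\end{equation}
has nonnegative coefficients when $m$ is an integer. Put $f=(\Theta_\Lambda-1)\vartheta_3^{-n}$. Then
\begin{equation}\label{split}
P_\Lambda-T_n=f_{<e}+\sum_{r\geq e}a_rt^r .
\end{equation}
The first term vanishes if $\min\Lambda\geq e$. Otherwise it is positive on $(0,1/64]$, by \eqref{product} and Lemma \ref{head}. The second term vanishes if $\deg P_\Lambda<e$, and otherwise it is positive there by Lemma \ref{tail}. In view of \eqref{degree}, this proves the first inequality and the claim on equality.

Next, let $D=q\,d/dq$ and $g=n\vartheta_3^{-n-1}D\vartheta_3/Dt$, so that $-T_n'=g_{<e-1}$. Since $Dt/t=(1-\rho)\vartheta_4^4$, we have
\[
g\,t^{-(e-1)}=n\,\vartheta_3^{-n-1}t^{-e}\cdot D\vartheta_3\cdot\frac{\vartheta_4^{-4}}{1-\rho}.
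\]
This has nonnegative coefficients, because $n+1\leq12e$. The constant term of $g$ is $2n$, so Lemma \ref{head} shows that $T_n$ is strictly decreasing on $[0,1/64]$. This proves the second inequality.

Assume finally that $\Lambda'$ satisfies \eqref{star} and $\Lambda$ does not. By the above, $\Lambda'$ is uniformly best and has gain $1/T_n(1/64)$, whereas $P_\Lambda>T_n(1/64)$ on all of $[0,1/64]$. So $\Lambda$ has a smaller gain. If $\min\Lambda<e$, then $\Lambda$ is not preferred. If $\min\Lambda\geq e$, then \eqref{split} gives $\Theta_\Lambda-\Theta_{\Lambda'}=a_eq^e+\cdots$, and $a_e>0$ by Lemma \ref{tail} with $t_0=0$. Again $\Lambda$ is not preferred. All lattices satisfying \eqref{star} have the same theta series, so they are exactly the preferred ones.
\end{proof}

\section{Longer shortest vectors, smaller secrecy gain}

We will now fill the gap between dimensions $24$ and $32$. In this section $x=64t$, so that $0<x\leq1$, and $x=1$ corresponds to $y=1$.

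\begin{theorem}\label{middle}
Let $25\leq n\leq31$ and $0<t\leq1/64$. The minimum of $P_\Lambda(t)$ over all unimodular lattices of dimension $n$ is
\[
M_n(t)=1-2nt+\bigl(2n(n-23)+\delta_n(x)\bigr)t^2,
\]
with $\delta_n$ as in the following table. The table also gives the largest secrecy gain, and the secrecy gain of the preferred lattices.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c|c}
n&\delta_n(x)&\text{largest gain}&\text{gain if preferred}\\ \hline
25&4&512/125&512/125\\
26&\min(0,\,8-32x)&1024/225&1024/231\\
27&-16x&512/105&512/105\\
28&\min(-8x,\,4-16x)&1024/195&256/49\\
29&\min(-4x,\,2-8x)&2048/363&512/91\\
30&-4x&128/21&128/21\\
31&-8x&512/77&512/77
\end{array}
\]
For $n=25,27,30,31$, every preferred lattice has $P_\Lambda=M_n$.
\end{theorem}

For $n\leq15$ we have $P_\Lambda=1+(N_1-2n)t$, where $N_1$ is the number of vectors of norm $1$, so the preferred lattices are uniformly best. Combining this with the two theorems, we can answer the question from the introduction.

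\begin{corollary}\label{answer}
Let $n\leq47$ and $n\notin\{33,34,35,37,45\}$. If $n\notin\{26,28,29\}$, every preferred lattice of dimension $n$ is uniformly best. If $n\in\{26,28,29\}$, no preferred lattice has the largest secrecy gain, and no lattice is uniformly best.
\end{corollary}

The last claim holds because $M_n$ is not a polynomial in these three dimensions. The proof below also shows that their preferred lattices have minimal norm $3$, while all their lattices of largest gain have minimal norm $2$.

\begin{proof}[Proof of Theorem \ref{middle}]
Until the last step we consider only lattices without vectors of norm $1$. Let $N$ be the number of roots of $\Lambda$, and let $\pm u_1,\dots,\pm u_h$ be the shadow vectors of norm $(n-24)/4$. By \eqref{cubic} and \eqref{top},
\[
P_\Lambda(t)=1-2nt+\bigl(2n(n-23)+\delta\bigr)t^2,\qquad\delta=N-2^{31-n}hx .
\]
We have to minimize $\delta$.

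\emph{Step 1: passing to dimension $32$.} Put $k=32-n$, and let $D_k$ be the even sublattice of $\Z^k$. We use the gluing construction of \cite[Chapter 16]{CS}; see also \cite[Section 4]{Ki}. Take the union of $\Lambda_0\times D_k$, of $(\Lambda\setminus\Lambda_0)\times(\Z^k\setminus D_k)$, and of two further pieces which pair the two cosets of $\Lambda_0$ in $S(\Lambda)$ with the two cosets of $D_k$ in $(\Z+\frac12)^k$. This is an even unimodular lattice $L$ of dimension $32$. Conversely, every embedding of $D_k$ in such a lattice arises in this way from a unimodular lattice of dimension $n$. (The embedding is primitive, since $D_k$ has no proper even overlattice for $k\leq7$.)

The lattice $\Lambda$ has no vector of norm $1$ exactly when no root of $L$ projects onto a unit vector of $\Z^k$. In that case the roots of $L$ are those of $D_k$, the $N$ roots of $\Lambda$, and $2^kh$ roots which project onto vectors $(\pm\frac12,\dots,\pm\frac12)$.

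King \cite[Theorem 3 and Table 1]{Ki} lists all root systems of rank at most $9$ which occur as the full root system of some $L$. According to this list,
\[
D_7A_1^2,\quad E_7A_2,\quad E_6,\quad D_6,\quad D_5,\quad A_5,\quad A_4,\quad A_2^2
\]
occur, while $D_7$, $D_7A_1$, $E_7$, $E_7A_1$ and $E_7A_1^2$ do not.

\emph{Step 2: the inequality $\delta\geq\delta_n(x)$.} For $i\neq j$, the vectors $u_i\pm u_j$ are nonzero vectors of $\Lambda$ whose norms add up to $n-24$. Both norms are at least $2$, so $h\leq1$ for $n\leq27$. This settles $n=27$.

For $n=25$ we have $h=0$, as $2u_1$ would have norm $1$. The root system of $L$ is then the orthogonal sum of $D_7$ and the root system of $\Lambda$, so $N\geq4$ by King's list.

For $n=26$ and $h=0$ we have $\delta\geq0$. If $h=1$, the $60$ roots of $D_6$, the $64$ roots with half-integral projection and the roots $\pm2u_1$ form a system $E_7$. Any other root $r$ of $L$ lies in $\Lambda$, and $(r,u_1)$ is an integer of absolute value less than $1$, so $r$ is orthogonal to this $E_7$. By King's list there are at least $6$ such roots. Hence $N\geq8$ and $\delta\geq8-32x$.

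For $n=28$ all the vectors $\pm u_i\pm u_j$ are roots. The $u_i$ are therefore pairwise orthogonal, and $N\geq2h(h-1)$. For $n=29$ the vector $2u_i$ has odd norm, so we may choose the signs so that all $u_i$ lie in one coset of $\Lambda_0$. Then $u_i-u_j$ has even norm, which must be $2$, and $(u_i,u_j)=\frac14$. The $u_i$ are thus linearly independent, and $N\geq h(h-1)$. Both cases now follow from
\[
h(h-1)-4hx\geq\min(-4x,\,2-8x).
\]
This is clear for $h\leq2$. For $h\geq3$ the left side exceeds $2-8x$ by $(h-2)(h+1-4x)\geq0$.

For $n=30$ the vector $2u_i$ has even norm, so $u_i$ and $-u_i$ lie in the same coset of $\Lambda_0$. If $u_i$ and $u_j$ lie in different cosets, then $u_i\pm u_j$ both have norm $3$, so $(u_i,u_j)=0$. If they lie in the same coset, then one of $u_i\pm u_j$ is a root. Keeping $u_i$ fixed, we see that a coset with $h'\geq1$ of the pairs yields $2(h'-1)$ different roots in the span of these pairs. The two spans are orthogonal, so $N\geq2h-4$. Hence $\delta\geq x(N-2h)\geq-4x$.

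For $n=31$ let $w$ be a generator of $D_1$, so $(w,w)=4$. Every root $r$ of $L$ has $(r,w)\in\{0,\pm1\}$. The value $0$ is taken $N$ times, and the value $1$ is taken $h$ times. At most $8$ irreducible components of the root system are not orthogonal to $w$, because $m$ pairwise orthogonal roots with $(r,w)=1$ force $m/2\leq(w,w)$. On each such component $w$ defines a minuscule weight. So the numbers $c$ and $\nu$ of its roots with $(r,w)=1$ and with $(r,w)=0$ are among the following:
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c}
&c&\nu\\ \hline
A_{a+b-1}&ab&a(a-1)+b(b-1)\\
D_l\ (l\geq4)&2l-2&2(l-1)(l-2)\\
D_l\ (l\geq4)&l(l-1)/2&l(l-1)\\
E_6&16&40\\
E_7&27&72
\end{array}
\]
In every case $\nu\geq c-1$. For the first row this is because $2(\nu-c+1)=(a-b)^2+(a-1)^2+(b-1)^2$. Hence $N\geq h-8$ and $\delta\geq x(N-h)\geq-8x$.

\emph{Step 3: the bounds are attained.} For $n\leq30$, take $L$ with the root system shown below, and embed $D_k$ as a subdiagram of its Dynkin diagram. Here $D_3=A_3$, and $D_2=A_1^2$ has one node in each copy of $A_2$. For $n=28$, compose the embedding with a triality automorphism of $D_4$. In each case, a root which is neither in $D_k$ nor orthogonal to it has a half-integral projection. So $\Lambda$ has no vectors of norm $1$, and counting the roots gives $N$ and $h$.
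\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|cc|c|cc|cc|c}
n&25&26&26&27&28&28&29&29&30\\ \hline
L&D_7A_1^2&D_6&E_7A_2&E_6&D_5&D_6&A_4&A_5&A_2^2\\
N&4&0&8&0&0&4&0&2&0\\
h&0&0&1&1&1&2&1&2&2
\end{array}
\]
The lattices with $n\leq27$ go back to Borcherds \cite{Bor}.

For $n=31$ we need $(N,h)=(0,8)$. Realize $E_8$ as the set of vectors $z/\sqrt2$, where $z\in\Z^8$ reduces modulo $2$ to a word of the extended Hamming code. The sublattice $E'=\sqrt2D_8$ contains $2E_8$ with index $8$. The Leech lattice $\Gamma$ has an automorphism $J$ with $J^2=-1$, and $\Gamma'=(1+J)\Gamma$ is a copy of $\sqrt2\,\Gamma$ which contains $2\Gamma$ with index $2^{12}$.

Put $G=E_8\oplus\Gamma$. Choose $g_1,g_2,g_3\in E'\oplus\Gamma'$ whose first components form a basis of $E'/2E_8$, and whose second components are independent in $\Gamma'/2\Gamma$. The numbers $(g_i,g_j)$ are even, and $4\mid(g_i,g_i)$. As $G$ is unimodular, there are $f_j\in G$ with $(g_i,f_j)$ odd exactly when $i=j$. Adding $2f_j$ to $g_i$ where necessary, first for $i<j$ and then for $i=j$, we arrange that $4\mid(g_i,g_j)$ and $8\mid(g_i,g_i)$. Let $G'$ consist of the vectors of $G$ having even inner product with all $g_i$. Then
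\[
L=G'+\tfrac12\Z g_1+\tfrac12\Z g_2+\tfrac12\Z g_3
\]
is even, and it is unimodular because $[L:G']=[G:G']=8$.

A vector of $L\setminus G'$ is half of a vector of $E'\oplus\Gamma'$ with both components nonzero, so its norm is at least $(4+8)/4>2$. A vector $z/\sqrt2$ of $E_8$ lies in $G'$ exactly when all coordinates of $z$ have the same parity. Hence the roots of $L$ are the $16$ vectors with $z$ of shape $(\pm2,0^7)$. Also, $L$ contains $w=(1,\dots,1)/\sqrt2$, which has norm $4$ and inner product $\pm1$ with every root. Taking $D_1=\Z w$ gives $(N,h)=(0,8)$.

\emph{Step 4: conclusion.} By Theorem \ref{bound}, the formula for the minimum also holds for $n=24$, with $\delta_{24}=-64x$. For $25\leq n\leq31$ we have
\[
M_{n-1}(t)-M_n(t)=t\bigl(2-(4n-48+\delta_n-\delta_{n-1})t\bigr)>0,
\]
since $4n-48+\delta_n-\delta_{n-1}\leq120$. A lattice with a vector of norm $1$ is of the form $\Lambda'\oplus\Z$, and by induction it has $P_\Lambda\geq M_{n-1}>M_n$. This proves the formula for the minimum.

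The polynomials of the lattices in Step 3 are decreasing on $[0,1/64]$, because their derivatives are at most $-2n+(2n(n-23)+8)/32<0$. So the largest gain is $1/M_n(1/64)$.

It remains to identify the preferred lattices. For $n=25$ they are those with $(N,h)=(4,0)$. For $n=26,\dots,31$, Steps 2 and 3 show that the largest value of $h$ compatible with $N=0$ is $0,1,1,1,2,8$, respectively. When $N=0$, the number of vectors of norm $3$ is
\[
\tfrac43n(n^2-69n+1208)-2^{37-n}h,
\]
by \eqref{cubic} and \eqref{top}. Its least values are therefore $3120$, $1640$, $1728$, $1600$, $1264$ and $728$. These are positive, so the preferred lattices have minimal norm $3$, and they are those with $N=0$ and the largest $h$. This determines their polynomials and gives the last column of the table.
\end{proof}

\section{Lattices from self-dual codes}

Let $C$ be a binary self-dual code of length $n$, and let $W_C(u)=\sum_{c\in C}u^{\operatorname{wt}(c)}$. Construction A gives the unimodular lattice
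\[
\Lambda(C)=\{z/\sqrt2:z\in\Z^n,\ z\bmod2\in C\}.
\]
All codes of minimum distance greater than $4$ give minimal norm $2$ and kissing number $2n$, so the kissing number does not distinguish between their lattices. We can nevertheless compute and compare the gains.

\begin{theorem}\label{codes}
Let $C$ be a binary self-dual code of length $n$.

\textup{(a)} The function $\Xi_{\Lambda(C)}$ is nondecreasing on $(0,1]$ and nonincreasing on $[1,\infty)$. In particular, $\Lambda(C)$ satisfies the conjecture of Belfiore and Sol\'e, and
\[
\chi_{\Lambda(C)}=\frac{(4-2\sqrt2)^{n/2}}{W_C(\sqrt2-1)}.
\]

\textup{(b)} Suppose that $C$ has minimum distance at least $2e$ and that $\min S(\Lambda(C))\geq n/4-2e+2$. Then $\Xi_{\Lambda(C)}(y)\geq\Xi_{\Lambda(C')}(y)$ for all $y>0$ and all binary self-dual codes $C'$ of length $n$.
\end{theorem}

The following lemma is an analogue for linear codes of an inequality of Moore and Shannon \cite{MS} on network reliability. Such inequalities are well known for random-cluster measures \cite[Chapter 2]{Gr}. The step $r_1\geq r_0$ in the proof is Griffiths' inequality, proved by duplicating the variables as in \cite{Gi}.

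\begin{lemma}\label{steep}
Let $V$ be a subspace of $\F_2^{m+1}$, with coordinates $c_0,\dots,c_m$. For $b=0,1$, let $W^b(u)$ be the sum of $u^{\operatorname{wt}(c_1,\dots,c_m)}$ over the $c\in V$ with $c_0=b$, and put $r=W^1/W^0$. Then for $0<u<1$,
\[
0\leq r\leq1\qquad\text{and}\qquad u(1-u)\frac{dr}{du}\geq r(1-r).
\]
\end{lemma}

\begin{proof}
For any subspace $V'$ and any numbers $p_j\in[0,1]$ we have
\begin{equation}\label{char}
\sum_{c\in V'}(-1)^{c_0}\prod_{j\geq1}p_j^{c_j}\geq0.
\end{equation}
Indeed, writing $p_j^{c_j}=p_j+(1-p_j)\mathbf 1_{c_j=0}$ turns the left side into a nonnegative combination of character sums over subspaces. In particular $r\leq1$.

Put $\partial=u(1-u)\,d/du$. We prove $\partial r\geq r(1-r)$ by induction on $m$. For $m=0$ we have $r=0$ or $r=1$. For $m\geq1$, let $w_{\alpha\beta}$ be the sum of $u^{\operatorname{wt}(c_1,\dots,c_{m-1})}$ over the $c\in V$ with $c_0=\alpha$ and $c_m=\beta$. The induction hypothesis applies to
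\[
a=\frac{w_{01}}{w_{00}},\qquad r_0=\frac{w_{10}}{w_{00}},\qquad r_1=\frac{w_{10}+w_{11}}{w_{00}+w_{01}},
\]
which come from shortening $V$ at $c_0$, shortening it at $c_m$, and puncturing it at $c_m$.

Grouping pairs of vectors of $V$ according to their sum $z$, we get
\[
w_{00}w_{11}-w_{10}w_{01}=\sum_{\substack{z\in V\\z_0=z_m=1}}u^{\operatorname{wt}(z_1,\dots,z_{m-1})}\sum_{\substack{c\in V\\c_m=0}}(-1)^{c_0}\prod_{\substack{0<j<m\\z_j=0}}u^{2c_j}.
\]
This is nonnegative by \eqref{char}, so $0\leq r_1-r_0\leq1$. Now
\[
r=\frac{w_{10}+uw_{11}}{w_{00}+uw_{01}}=(1-p)r_0+pr_1,\qquad\text{where}\quad\frac p{1-p}=\frac{u(1+a)}{1-u}.
\]
Since $\partial a\geq0$, we have $\partial p\geq p(1-p)$. Therefore
\begin{align*}
\partial r&=(1-p)\,\partial r_0+p\,\partial r_1+(r_1-r_0)\,\partial p\\
&\geq(1-p)r_0(1-r_0)+pr_1(1-r_1)+p(1-p)(r_1-r_0)^2\\
&=r(1-r).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{codes}]
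Put $u=\vartheta_2(2\tau)/\vartheta_3(2\tau)$. We have $\Theta_{\Lambda(C)}=\vartheta_3(2\tau)^nW_C(u)$, so \eqref{dupl} gives
\[
P_{\Lambda(C)}(t)=\frac{W_C(u)}{(1+u^2)^{n/2}},\qquad\rho=\frac{4u^2}{(1-u^2)^2}.
\]
As $y$ goes from $1$ to $\infty$, the value $u(iy)$ decreases from $u_*=\sqrt2-1$ to $0$.

(a) Let $W_j^0$, $W_j^1$ and $r_j$ be the quantities of Lemma \ref{steep} for $V=C$, with the $j$th coordinate in the role of $c_0$. Then
\begin{equation}\label{logder}
u\frac d{du}\log\frac{W_C(u)}{(1+u^2)^{n/2}}=\sum_{j=1}^n\left(\frac{ur_j}{1+ur_j}-\frac{u^2}{1+u^2}\right).
\end{equation}
The fixed vectors of the matrix $H=\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ are the multiples of $(1,u_*)$. Since $C$ is self-dual, its indicator function is fixed by $H^{\otimes n}$. Contracting it with $(1,u_*)$ in all coordinates but the $j$th, we see that $(W_j^0(u_*),W_j^1(u_*))$ is fixed by $H$. Hence
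\[
r_j(u_*)=u_*\qquad\text{for every }j.
\]
By Lemma \ref{steep}, $r_j$ is nondecreasing, so $0<r_j<1$ on $(0,u_*]$. The lemma also shows that
\[
\log\frac{r_j}{1-r_j}-\log\frac u{1-u}
\]
is nondecreasing there. It vanishes at $u_*$, so $r_j\leq u$ on $(0,u_*]$, and \eqref{logder} is at most $0$ on this interval. Thus $\Xi_{\Lambda(C)}$ is nonincreasing for $y\geq1$, and the symmetry $y\mapsto1/y$ gives the rest.

(b) The parameter $s=u^2$ is allowed in Lemma \ref{head}, and $W_{C'}$ is a polynomial in $s$. For $f=(W_{C'}-1)(1+s)^{-n/2}$, the series
\[
ft^{-e}=4^es^{-e}(W_{C'}-1)(1+s)^{6e-n/2}(1-s^2)^{-2e}
\]
has nonnegative coefficients. As in \eqref{split}, Lemmas \ref{head} and \ref{tail} give
\[
P_{\Lambda(C')}\geq\bigl((1+s)^{-n/2}\bigr)_{<e}\qquad\text{on }(0,1/64].
\]
The assumptions on $C$ say that $W_C=1+O(s^e)$ and $\deg P_{\Lambda(C)}<e$. The right side is therefore $P_{\Lambda(C)}$, as required.
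\end{proof}

\end{document}
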